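# Random Walk Graph Kernels by Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Vishwanathan, Borgwardt, Kondor, and Schraudolph lowered the cost of the random walk kernel between graphs on $n$ vertices from $O(n^6)$ to $O(n^3)$. Their argument ends in a call to a Sylvester equation solver, which in turn rests on an eigenvalue algorithm. We give a half-page proof that needs neither: one telescoping identity reduces the problem to $O(n)$ matrix-vector products and two Gaussian eliminations of order $n$. The resulting algorithm is exact, and applies to directed and weighted graphs with no assumption of diagonalizability. We also include direct proofs of positive semi-definiteness and of the bounds for labeled graphs. As a by-product, the kernel between sparse unlabeled graphs can be found exactly in $O(n^2)$ operations in total.

**Keywords:** Graph Kernels, Random Walks, Kronecker Products, Sylvester Equations, Krylov Subspaces.

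## 1. Introduction

This section reviews earlier work, fixes notation, and describes the plan of the paper.

### 1.1 Background

Molecules, proteins, and networks are often compared through the walks that their graphs share (Gärtner et al., 2003; Kashima et al., 2003). Summing over walks of all lengths leads to a linear system with one unknown for each pair of vertices, and direct elimination solves it in $O(n^6)$ operations.

Vishwanathan et al. (2008) placed these kernels in a common framework and obtained a cubic bound by recognizing the system as a Sylvester equation. Their journal version (Vishwanathan et al., 2010) adds a second derivation, by diagonalization. Later work has concentrated on approximation, using fast iterative solvers (Ahmadinejad et al., 2018) or sampling (Choromanski et al., 2024; Iamaletdinov et al., 2026).

Both derivations of the cubic bound leave the hard step to an eigenvalue routine. Our aim is a proof with no such step. We draw on the algebraic theory of matrix equations. Jameson (1968) used a telescoping sum to reduce a Sylvester equation to the inversion of one matrix polynomial, and de Souza and Bhattacharyya (1981) expressed the solution through Krylov sequences. Identity (6) below is a rank-one form of these classical formulas. Our contribution is to arrange the argument so that this identity also proves the polynomial invertible, and so that the polynomial is only ever applied to a single vector.

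### 1.2 Linear Algebra Concepts

We count arithmetic operations and comparisons on real numbers. The Kronecker product is bilinear and satisfies $(A\otimes B)(v\otimes w)=Av\otimes Bw$. If the vectors $h_j$ are linearly independent and $\sum_j h_j\otimes w_j=0$, then every $w_j$ is zero, as one sees by fixing a coordinate of the second factor.

Let $M$ be a square matrix of order at most $n$, and let $v\neq0$. There is a least $r$, with $1\le r\le n$, such that $M^rv$ lies in the span of $v,\dots,M^{r-1}v$. This span is invariant under $M$, and therefore equals the span of $v,\dots,M^{n-1}v$.

Gaussian elimination on $[v,Mv,\dots,M^nv]$, from left to right, finds this *first dependence* in $O(n^3)$ operations. At the same cost it finds a solution of any consistent system with at most $n$ equations and $n$ unknowns.

### 1.3 Graph Concepts

A graph $G=(V,E)$ may be directed, and carries initial and stopping distributions $p$ and $q$ on its vertices. Edge labels are compared by a positive semi-definite (p.s.d.) kernel $\kappa$ with feature space $\mathcal H$. We write $\phi_{ij}\in\mathcal H$ for the feature vector of the edge $(i,j)$, and set $\phi_{ij}=0$ if that edge is absent. Edge weights and transition probabilities are absorbed into $\phi_{ij}$.

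We call $G$ *unlabeled* if $\mathcal H=\mathbb R$. The features then form a real matrix $A$, for instance the adjacency matrix or its normalization. Primes refer to a second graph $G'$. All graphs have at most $n$ vertices.

### 1.4 Paper Outline

Section 2 defines the kernel, states the theorem, and shows that the kernel is p.s.d. Section 3 proves the complexity bounds; the cubic bound is Lemma 2. Section 4 gives supplements on which the theorem does not depend. Section 5 compares our proof with earlier ones, and Section 6 concludes.

## 2. Random Walk Graph Kernels

A pair of walks of equal length, one in each graph, is a single walk on pairs of vertices. The kernel adds up the weights of all such walks.

### 2.1 Kernel Definition

Put $p_\times:=p\otimes p'$, $q_\times:=q\otimes q'$, and

$$
[W_\times]_{(i,i'),(j,j')}:=\langle\phi_{ij},\phi'_{i'j'}\rangle_{\mathcal H}.
$$

For unlabeled graphs $W_\times=A\otimes A'$. Given weights $\mu(t)\ge0$, define

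$$
k(G,G'):=\sum_{t=0}^{\infty}\mu(t)\,q_\times^\top W_\times^t\,p_\times. \tag{1}
$$

If $\mu(t)=\lambda^t$ with $\lambda>0$, and $\lambda W_\times$ has spectral radius below one, then

$$
k(G,G')=q_\times^\top(\mathbf I-\lambda W_\times)^{-1}p_\times. \tag{2}
$$

To exclude walks of length zero, set $\mu(0)=0$ in (1) and subtract $q_\times^\top p_\times$ from (2).

**Theorem 1 (Vishwanathan et al., 2008, 2010)**

*(a) The kernel (1) is p.s.d. on any family of graphs for all pairs of which it converges.*

*(b) For unlabeled graphs, the right-hand side of (2) can be computed in $O(n^3)$ operations whenever $\mathbf I-\lambda W_\times$ is invertible.*

*(c) For labeled graphs, a fixed-point or conjugate gradient iteration for (2) costs $O(dn^3)$ operations if the features are given in $\mathbb R^d$. For arbitrary $\kappa$ it costs $O(n^4)$ operations and evaluations of $\kappa$, and $O(n^2)$ if both graphs have $O(n)$ edges. The fixed-point iteration converges if $\lambda W_\times$ has spectral radius below one.*

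The separation of unlabeled from labeled graphs follows the journal version. The 2008 abstract announces the cubic bound without this distinction. Its Section 3.1, however, supports that bound only for a single Kronecker product, and gives the equation for several labels a higher, unspecified cost. We do not claim an exact cubic algorithm for several labels either. Lemma 3 gives a cubic bound for them at any fixed accuracy.

### 2.2 Positive Semi-Definiteness

For part (a) we use the standard feature map of a convolution kernel (Haussler, 1999; see also Kriege et al., 2019).

**Proof of Theorem 1(a)** With $\mathcal H^{\otimes0}=\mathbb R$, let

$$
\rho_t(G):=\sum_{i_0,\dots,i_t}q_{i_0}\,p_{i_t}\;\phi_{i_0i_1}\otimes\cdots\otimes\phi_{i_{t-1}i_t}\in\mathcal H^{\otimes t}.
$$

Expanding the matrix power gives $q_\times^\top W_\times^tp_\times=\langle\rho_t(G),\rho_t(G')\rangle$. Hence $k$ is symmetric, and for finitely many graphs $G_a$ and real numbers $\gamma_a$,

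$$
\sum_{a,b}\gamma_a\gamma_b\,k(G_a,G_b)=\sum_t\mu(t)\Big\|\sum_a\gamma_a\rho_t(G_a)\Big\|^2\ge0. \tag{3}
$$

∎

No calculus of matrices with entries in $\mathcal H$ is required, here or below.

## 3. Efficient Computation

Evaluating (2) amounts to solving $(\mathbf I-\lambda W_\times)x=p_\times$, after which $q_\times^\top x$ costs $O(n^2)$. We treat unlabeled graphs first.

### 3.1 Unlabeled Graphs

Theorem 1(b) is the case $B=\lambda A'$ of the following lemma.

**Lemma 2** *Let $A$ and $B$ be square matrices of order at most $n$ such that $\mathbf I-A\otimes B$ is invertible, and let $p,p'$ be nonzero vectors of the corresponding sizes. Then $(\mathbf I-A\otimes B)\,x=p\otimes p'$ can be solved exactly in $O(n^3)$ operations.*

**Proof** Find the first dependence among $p,Ap,A^2p,\dots$, say

$$
A^rp+c_1A^{r-1}p+\dots+c_rp=0, \tag{4}
$$

and put

$$
h_0:=p,\qquad h_j:=Ah_{j-1}+c_jp\quad(1\le j\le r),\qquad C:=\mathbf I+c_1B+\dots+c_rB^r. \tag{5}
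$$

Each $h_j$ is $A^jp$ plus a combination of $p,\dots,A^{j-1}p$, so $h_0,\dots,h_{r-1}$ are independent. By (4), $h_r=0$. For any vector $z$ let $x(z):=\sum_{j=0}^{r-1}h_j\otimes B^jz$. Collecting powers of $B$ gives

$$
(\mathbf I-A\otimes B)\,x(z)=h_0\otimes z+\sum_{j=1}^{r}(h_j-Ah_{j-1})\otimes B^jz=p\otimes Cz. \tag{6}
$$

It therefore suffices to solve $Cz=p'$ and return $x(z)$.

The same identity shows that $C$ is injective. If $Cz=0$, then $x(z)=0$ because $\mathbf I-A\otimes B$ is invertible, and so $z=0$ because $h_0,\dots,h_{r-1}$ are independent.

The column space of $K:=[p',Bp',\dots,B^{n-1}p']$ contains $p'$ and is invariant under $B$, hence under $C$. Being injective, $C$ maps this space onto itself. Thus $CKu=p'$ has a solution $u$, and for any solution we may take $z=Ku$. Since $C$ commutes with $B$,

$$
CK=[w,Bw,\dots,B^{n-1}w],\qquad w:=p'+c_1Bp'+\dots+c_rB^rp', \tag{7}
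$$

so $C$ need not be formed.

The vectors $A^jp$, $h_j$, $B^jp'$, $B^jw$, and $B^jz$ take $O(n)$ matrix-vector products in all. Two eliminations give the $c_j$ and $u$. Finally, $x(z)$ is a sum of at most $n$ vectors of length at most $n^2$. Each of these steps costs $O(n^3)$. ∎

As an illustration, let $G$ be the path on three vertices and $G'$ the triangle. Use unnormalized adjacency matrices and, to avoid fractions, all-ones vectors for $p,q,p',q'$. Then $Ap=(1,2,1)^\top$ and $A^2p=2p$, so $h_1=Ap$ and $C=\mathbf I-2B^2$. Since $Bp'=2\lambda p'$, we get $z=p'/(1-8\lambda^2)$ and

$$
k(G,G')=\frac{9+24\lambda}{1-8\lambda^2}=9+24\lambda+72\lambda^2+192\lambda^3+\cdots.
$$

The coefficients are the products of the walk counts $3,4,6,8,\dots$ and $3,6,12,24,\dots$ of the two graphs.

### 3.2 Labeled Graphs

Here we follow the idea of Vishwanathan et al. (2008), written in coordinates.

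**Proof of Theorem 1(c)** An iteration of either method takes a bounded number of multiplications by $W_\times$ or its transpose, plus $O(n^2)$ further operations. Transposition only reverses the edges, so it suffices to consider $W_\times$. Arrange the entries of $x$ in a matrix $R$, with $R_{jj'}=x_{(j,j')}$. Then

$$
[W_\times x]_{(i,i')}=\sum_{j,j'}\langle\phi_{ij},\phi'_{i'j'}\rangle\,R_{jj'}. \tag{8}
$$

Only pairs of edges contribute, so all these sums together cost $O(n^2+|E||E'|)$. This gives both bounds for arbitrary $\kappa$.

If $\mathcal H=\mathbb R^d$, let $A_l$ be the matrix of $l$-th coordinates of the $\phi_{ij}$. Then (8) is the $(i,i')$ entry of

$$
\sum_{l=1}^{d}A_l\,R\,A_l'^{\top}, \tag{9}
$$

which costs $O(dn^3)$.

Finally, the iteration $x_0:=p_\times$, $x_{T+1}:=p_\times+\lambda W_\times x_T$ yields $x_T=\sum_{t\le T}\lambda^tW_\times^tp_\times$. Under the spectral radius condition this tends to $(\mathbf I-\lambda W_\times)^{-1}p_\times$. ∎

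This completes the proof of Theorem 1.

## 4. Special Cases

We now record three further bounds. The last two use the fact that for unlabeled graphs

$$
k(G,G')=\sum_t\mu(t)\,a_t\,a'_t,\qquad a_t:=q^\top A^tp,\quad a'_t:=q'^\top A'^tp'. \tag{10}
$$

### 4.1 Discrete Labels

Suppose that each edge has one of $d$ labels, and that only equal labels match. Then $A_l$ is the part of the row-normalized adjacency matrix $A$ that carries label $l$, and $W_\times=\sum_lA_l\otimes A'_l$. In this case the factor $d$ can be dropped. The saving comes from advancing one graph at a time, an idea that Chistikov and Rino (2026) use to intersect automata.

**Lemma 3** *For discrete labels, $0<\lambda<1$, and $T\ge1$, the kernel (2) can be computed to within $\lambda^{T+1}/(1-\lambda)$ in $O(Tn^3)$ operations, whatever the number of labels.*

**Proof** Group the edges by label, and let label $l$ occur on $s_l$ edges of $G$ and $s'_l$ edges of $G'$. The rows of $A_lR$ indexed by tails of edges with label $l$ cost $O(ns_l)$ in total, and the other rows vanish. Multiplying these rows by $A_l'^\top$ and adding them into (9) costs $O(ns'_l)$. Summing over the labels that occur, one iteration costs $O(n^2+n|E|+n|E'|)=O(n^3)$.

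Entrywise, $0\le W_\times\le A\otimes A'$, and the rows of $A\otimes A'$ sum to at most one. Hence $0\le q_\times^\top W_\times^tp_\times\le1$, and the terms omitted by $q_\times^\top x_T$ sum to at most $\lambda^{T+1}/(1-\lambda)$. ∎

### 4.2 Sparse Graphs and Kernel Matrices

As in Wiedemann (1986), elimination can be replaced by polynomial arithmetic. We use two classical algorithms, each of which takes $O(n^2)$ operations:

- The Berlekamp–Massey algorithm takes the first $2n$ terms of a sequence obeying a linear recurrence of order at most $n$, and returns its minimal polynomial (Massey, 1969).
- The extended Euclidean algorithm takes two coprime polynomials of degree at most $n$, and inverts one modulo the other.

**Corollary 4** *Consider $m$ unlabeled graphs with at most $s$ edges each, such that $\lambda A\otimes A'$ has spectral radius below one for every pair. Their kernel matrix under (2) can be computed exactly in $O(mns+m^2n^2)$ operations. In particular, one value for two graphs with $O(n)$ edges costs $O(n^2)$.*

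**Proof** Let $S$ be the left shift on sequences. The minimal polynomial $f(y)=y^r+c_1y^{r-1}+\dots+c_r$ of $a=(a_t)$ is the monic generator of the ideal of polynomials $P$ with $P(S)a=0$. By the Cayley–Hamilton theorem it divides the characteristic polynomial of $A$. Computing $a_0,\dots,a_{2n-1}$ and then $f$ costs $O(ns+n^2)$ per graph.

Fix a pair of graphs, and let $g$ be the minimal polynomial of $a'$. If $a$ or $a'$ vanishes, so does the kernel. Otherwise replace $A$ by $S$ acting on the span of the shifts of $a$, replace $p$ by $a$, and replace $q^\top$ by evaluation at index zero. Do the same for $G'$. This preserves both sequences and introduces no new eigenvalues. It therefore preserves the spectral radius condition and, by (10), the kernel.

Now follow the proof of Lemma 2 with $B=\lambda S$. The coefficients in (4) are those of $f$. Thus $C=c(\lambda S)$, where $c(y):=\sum_{j=0}^rc_jy^j$ and $c_0:=1$. That proof shows that $Cz=a'$ has a solution $z=v(S)a'$ with $v$ a polynomial. Such a vector is a solution exactly when

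$$
c(\lambda y)\,v(y)\equiv1\pmod{g(y)}.
$$

Hence $c(\lambda y)$ and $g(y)$ are coprime, and the Euclidean algorithm finds a solution $v(y)=\sum_{i<n}v_iy^i$. Then

$$
k(G,G')=q_\times^\top x(z)=\sum_{j=0}^{r-1}\lambda^j\Big(\sum_{i=0}^{j}c_i\,a_{j-i}\Big)\Big(\sum_{i=0}^{n-1}v_i\,a'_{i+j}\Big).
$$

The cost per pair is $O(n^2)$. ∎

For dense graphs this matches the spectral bound of Vishwanathan et al. (2010) for the kernel (2), without requiring diagonalizability.

### 4.3 Geometric Kernel

Vishwanathan et al. (2008) treat the weights $\mu(t)=\lambda^t/t!$ separately, by diagonalization, under the name *geometric kernel*. Its value is not a rational function of the input, so arithmetic can only approximate it. Eigenvalues are again unnecessary.

**Lemma 5** *Let the absolute row sums of $A$ and $A'$ be at most $\alpha$, and let $T\ge2e\lambda\alpha^2$ be an integer. The kernel (10) with $\mu(t)=\lambda^t/t!$ can be computed to within $2^{-T}$ in $O(n^3+nT)$ operations.*

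**Proof** Multiplying (4) by $q^\top A^{t-r}$ gives $a_t=-c_1a_{t-1}-\dots-c_ra_{t-r}$ for $t\ge r$, and likewise for $a'$. After $O(n^3)$ operations, each further term of (10) therefore costs $O(n)$. Since $|a_ta'_t|\le\alpha^{2t}$ and $t!\ge(t/e)^t$, each term with $t>T$ has absolute value at most $2^{-t}$. ∎

For normalized or unweighted adjacency matrices we may take $\alpha\le n$. For fixed $\lambda$, an error of $2^{-n^2}$ is thus reached in $O(n^3)$ operations.

## 5. Relation to Sylvester Equation Methods

Our proofs of parts (a) and (c) are direct forms of known arguments. The simplification lies in the cubic bound (b), to which we know three earlier routes. Simoncini (2016) surveys the literature on the underlying matrix equation.

**Schur decomposition.** Vishwanathan et al. (2008) invoke the solver of Gardiner et al. (1992), a descendant of the method of Bartels and Stewart (1972). A complete proof along this route must cover the reduction to Hessenberg form, an iteration that reaches triangular form, and the solution of the triangular equation. The iteration does not in general terminate exactly, and bounding its convergence for nonsymmetric matrices is a substantial problem in itself (Banks et al., 2021).

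**Diagonalization.** The formula of Vishwanathan et al. (2010) is short once eigenvectors are granted, but its cost analysis again depends on an eigenvalue algorithm. It also omits directed graphs whose matrices cannot be diagonalized.

**Polynomial identities.** Jameson's (1968) formula avoids eigenvalue computations. It involves a matrix polynomial of degree $n$, which costs $O(n^4)$ to form by Horner's rule, and whose invertibility is usually deduced from the two spectra. Related formulas appear in Djaferis and Mitter (1979), de Souza and Bhattacharyya (1981), and Bolotnikov (2021). Kirrinnis (2001) gives an exact algorithm for general Sylvester equations that is even sub-cubic, using companion forms together with fast matrix and polynomial arithmetic. The existence of an efficient exact solver is therefore not new.

Lemma 2 needs less because the right-hand side $p\otimes p'$ is a single Kronecker product, a fact that general solvers do not use. Its first factor replaces the characteristic polynomial by one linear dependence, and choosing the first dependence makes $C$ injective. Its second factor confines the remaining system to one Krylov space, on which (7) gives $C$ at once. No determinant, eigenvalue, or normal form occurs, and the proof is valid over every field.

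## 6. Outlook and Discussion

The cubic bound for random walk kernels follows from Gaussian elimination and the identity (6). The operation count depends neither on $\lambda$ nor on any convergence tolerance.

Like the original theorem, our results count arithmetic operations. Krylov matrices such as $K$ can be badly conditioned, and we make no claim of stability in floating-point arithmetic, where Schur-based solvers remain the natural choice.

With several labels the matrices $A_l$ need not commute, and a single recurrence no longer describes the walks of a graph. We do not know whether the kernel can then be computed exactly in $O(n^3)$ operations.
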